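# Coordinate-wise Power Method: A Sharp Threshold and Acceleration for Every Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise power method (CPM) of Lei, Zhong and Dhillon updates only the $k$ coordinates with the largest residual. Its convergence theorem requires the discarded fraction of the residual to be $O(\gamma\cos\theta)$, where $\gamma$ is the relative eigengap and $\theta$ is the angle to the dominant eigenvector. We remove the eigengap from this requirement. The unmodified method converges globally if the ratio of discarded to retained residual is at most $\beta\cos\theta$ with $\beta<2$, and it can fail for every $\beta>2$. We then remove the requirement altogether by feeding the discarded entries back through a high-order filter. The resulting deterministic greedy method converges for every $k$, at a rate governed by $\sqrt\gamma$ and the average share of squared norm that greedy selection captures. Finally, for approximately sparse eigenvectors, we obtain the Lanczos iteration count with a prescribed block size that is independent of the dimension.

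## 1 Introduction

Principal component analysis, spectral clustering and ground-state computations all require the dominant eigenvector $v_1$ of a large matrix. Let $\gamma=1-\lambda_2/\lambda_1$, and let $\theta^{(l)}$ be the angle between the $l$-th iterate and $v_1$. The power method reaches $\tan\theta\le\varepsilon$ in $O(\gamma^{-1}\log(\tan\theta^{(0)}/\varepsilon))$ iterations. The Lanczos method replaces $\gamma^{-1}$ by $\gamma^{-1/2}$.

Lei, Zhong and Dhillon [1] introduced CPM, which reads only $k$ columns per iteration. Write $\phi^{(l)}$ for the norm of the discarded residual divided by the norm of the whole residual. Their main result [1, Theorem 4.2] is that CPM keeps the iteration count of the power method provided that

$$\phi^{(l)}<\frac{\gamma}{2(1+\tan\theta^{(l)})}\quad\text{for all }l.\tag{1}$$

From a random start in dimension $n$, this allows a discarded fraction of only about $\gamma/\sqrt n$. We study two questions about this theorem.

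*How much can CPM discard?* The proof in [1] follows the noisy power method [4], whose tolerance is proportional to the gap. The recent accelerated analysis [5] keeps the noise conditions of [4]. We show that CPM needs no gap factor, and we find the exact threshold. The reason is that an update which damages the angle must also increase the Rayleigh quotient.

*Can a greedy method do without such a condition, and be accelerated?* Wang, Wang, Garber and Srebro [2] obtain global convergence with single-coordinate updates through shift-and-invert. Their greedy variant depends on $\gamma^{-1}$. Their accelerated variant samples coordinates at random and needs $O\big(\sum_i\sqrt{(\lambda_1-A_{ii})/(\lambda_1-\lambda_2)}\,\log(n/\varepsilon)\big)$ updates. This bound benefits from a diagonal close to $\lambda_1$, which ours do not, but it gains nothing from concentrated updates. Li, Lu and Wang [3] prove local rates for greedy rules, and global convergence without a rate for a cyclic rule. We give a greedy method that is global and accelerated for every $k$, and whose bound improves with the concentration of its updates.

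*Extensions.* If $v_1$ is $s$-sparse, the block size can be fixed in advance. The closest results concern the truncated power method [6–9], in particular the theorem of Hajłasz, Musco, Weare and Webber [7]. For positive semidefinite matrices we improve both its block size and its iteration count.

The table summarizes the comparison. Here $\alpha\le\cos\theta^{(0)}$, and $\bar\omega\ge k/n$ is the average of $1-(\phi^{(l)})^2$ over the run.

| Result | Requirement | Order of the iteration count |
|---|---|---|
| CPM [1] | (1) | $\gamma^{-1}\log\frac{\tan\theta^{(0)}}{\varepsilon}$ |
| CPM, Theorem 4.2 | $\phi/\sqrt{1-\phi^2}\le\beta\cos\theta$, fixed $\beta<2$ | $\gamma^{-1}\big(\log\frac{\tan\theta^{(0)}}{\varepsilon}+\beta^2\log\frac1\gamma\big)$ |
| Theorem 4.4 | none | $\bar\omega^{-1}\big(\gamma^{-1/2}\log\frac1{\alpha\gamma\varepsilon}+\log^3\frac1\alpha\big)$ |
| Truncated power method [7] | $k\ge10s/(\alpha^2\gamma^2)$ | $\gamma^{-1}\log\frac1{\alpha\varepsilon}$ |
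| Theorem 5.1 | $k\ge Cs/(\alpha^2\sqrt\gamma)$ | $\gamma^{-1/2}\log\frac1{\alpha\varepsilon}$ |

Section 2 recalls CPM, and Section 3 develops the accelerated method. Section 4 states the convergence results, and Section 5 treats sparse eigenvectors. The proofs are in the appendix.

## 2 Coordinate-wise Updates

Throughout, $A\in\mathbb R^{n\times n}$ is positive semidefinite with $\lambda_1>\lambda_2$, as in the analysis of [1], and $v=v_1$ has unit norm. Arithmetic is exact, and $C$ denotes an absolute constant. For $x\ne0$, let $\theta(x)\in[0,\pi/2]$ be its angle to the line through $v$, and put

$$\rho(x)=\frac{x^TAx}{\|x\|^2},\qquad E(x)=1-\frac{\rho(x)}{\lambda_1}.$$

Expansion in eigenvectors gives

$$\gamma\sin^2\theta(x)\le E(x)\le\sin^2\theta(x).\tag{2}$$

The map $\operatorname{top}_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. The *discarded fraction* of a vector $b$ is $\phi=\|b-\operatorname{top}_kb\|/\|b\|$, with $\phi=0$ for $b=0$. It always satisfies $1-\phi^2\ge k/n$.

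**Algorithm 1: CPM [1].** Starting from a unit vector $x=x^{(0)}$, repeat:

1. Compute $c=Ax/\rho(x)-x$.
2. Set $d=\operatorname{top}_kc$ and $g=c-d$.
3. Replace $x$ by $(x+d)/\|x+d\|$.

We use the current Rayleigh quotient in step 1, as do Eq. (1) and the analysis of [1]. Once $Ax^{(0)}$ is known, maintaining $Ax$ requires $k$ columns per iteration. All iteration counts below exclude this initial product.

## 3 An Optimization View of Acceleration

For a level $\mu>0$ and a step size $\sigma>0$, define

$$M=\sigma(I-A/\mu),\qquad f(x)=x^TMx.$$

Then $M\preceq\sigma I$, and $f(x)<0$ exactly when $\rho(x)>\mu$. We run an accelerated method on $f$ as though $f$ were convex. Any failure of the convex analysis then supplies a vector above the level. This use of acceleration is due to Carmon, Duchi, Hinder and Sidford [10].

A *test* at level $\mu$ returns either a vector with $\rho>\mu$ or nothing. It is *valid with margin* $\eta$ if it returns a vector whenever $\lambda_1/\mu-1\in[\eta,2\eta]$. We choose the levels by a bracketing search, which plays the role of the shift search in [2].

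**Algorithm 2: Level search.** The inputs are a unit vector $x^{(0)}$, the gap $\gamma$ or any positive lower bound for it, a number $0<\alpha\le\min\{\frac12,\cos\theta^{(0)}\}$, and $0<\varepsilon\le\frac12$.

1. Set $\hat x=x^{(0)}$, $\lambda_-=\rho(\hat x)$ and $\lambda_+=\lambda_-/\alpha^2$.
2. Set $\mu=(2\lambda_-+\lambda_+)/3$ and $\eta=(\lambda_+-\lambda_-)/(3\mu)$. If $\eta\le\gamma\varepsilon^2/6$, output $\hat x$.
3. Run a test with level $\mu$ and margin $\eta$. Start it from $x^{(0)}$ if $\eta>\gamma/1000$ (a *cold* test), and from $\hat x$ otherwise (a *warm* test).
4. If a vector is returned, normalize it, store it as $\hat x$, and set $\lambda_-=\mu$. Otherwise set $\lambda_+=(1+\eta)\mu$. Go to step 2.

### 3.1 Feedback Coordinate-wise Power Method (FCPM)

Truncation can erase a small component along $v$. However, the discarded entries are known, so later updates can compensate for them. Ordinary error feedback [12] adds the previous remainder to the next update. We need much stronger cancellation, and we take it from noise shaping in sigma-delta quantization [13].

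Set $p=\lceil2\log_2(1/\alpha)\rceil$, and define

$$B(\zeta)=\left(\frac{1-\zeta}{1-(1-1/p)\zeta}\right)^p,\qquad N(\zeta)=(1-\zeta)B(\zeta)=1+\sum_{j\ge1}N_j\zeta^j.$$

This filter is bounded on the unit circle, which keeps the iteration stable. It is exponentially small near $\zeta=1$, which protects the slowly growing component along $v$.

**Algorithm 3: Feedback test.** The inputs are a unit vector $x$, a level $\mu$, a step size $\sigma$ and a length $m$.

1. Set $y_0=x$ and $u_0=0$. If $f(y_0)<0$, return $y_0$.
2. For $t=0,\dots,m-1$:
   - Set $x_t=y_t+u_t$, $c_t=-Mx_t$ and $b_t=c_t-\sum_{j=1}^tN_jg_{t-j}$.
   - Start from $d_t=0$ and $g_t=b_t$. Transfer $\operatorname{top}_k g_t$ from $g_t$ to $d_t$, and repeat until $\|g_t\|\le\|b_t\|/17$.
   - Set $u_{t+1}=u_t+d_t$ and $y_{t+1}=y_t+u_{t+1}$. If $f$ is negative at either vector, return that vector.
3. Return $\bar x=\frac1m\sum_{t<m}x_t$ if $f(\bar x)<0$. Otherwise return nothing.

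FCPM is Algorithm 2 with this test. Warm tests use $\sigma=\frac12$ and $m=\lceil5/\sqrt\gamma\rceil$. Cold tests use

$$L=\max\{2/\sqrt\eta,\,4p\},\qquad \sigma=\frac{2}{\eta L^2},\qquad m=\left\lceil3L\log\frac{4L}{\alpha}\right\rceil.$$

In both cases $\sigma\le\frac12$.

We call a pass through the loop over $t$ a *step*, and each top-$k$ transfer an *iteration*. An iteration reads at most $k$ columns to maintain $Au_t$ and $Ay_t$. The filter is a cascade of $p+1$ first-order recurrences, so it takes $O(pn)$ memory and $O(pn)$ operations per step.

## 4 Convergence Analysis

### 4.1 The Sharp Threshold for CPM

For Algorithm 1, consider the condition

$$\|g^{(l)}\|\le\beta\cos\theta^{(l)}\,\|d^{(l)}\|.\tag{3}$$

We measure progress by a potential that combines the angle with the Rayleigh quotient.

**Lemma 4.1.** *Let $0<\beta<2$ and $\nu=8\beta^2/(2-\beta)^2$. If $0<\theta^{(l)}<\pi/2$ and (3) holds, then $\theta^{(l+1)}<\pi/2$ and*

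$$\tan\theta^{(l+1)}\,E(x^{(l+1)})^\nu\le e^{-\gamma/4}\tan\theta^{(l)}\,E(x^{(l)})^\nu.$$

**Theorem 4.2.**

*(a) Suppose $x^{(0)}\not\perp v$ and (3) holds at every iteration for some $0<\beta<2$. For $0<\varepsilon\le\tan\theta^{(0)}$, we have $\tan\theta^{(T)}\le\varepsilon$ whenever*

$$T\ge\frac4\gamma\left[(1+2\nu)\log\frac{\tan\theta^{(0)}}{\varepsilon}+\nu\log\frac1\gamma\right].$$

*(b) For every $\beta>2$ there are a $3\times3$ positive semidefinite matrix with $\gamma>0$ and a start $x^{(0)}\not\perp v$ such that CPM with $k=1$ satisfies (3) at every iteration, yet $x^{(l)}=v_2$ for all $l\ge1$. The discarded fractions can be made arbitrarily small.*

Part (a) contains the main theorem of [1]. Indeed, (1) gives $\phi^{(l)}\le\frac\gamma2\cos\theta^{(l)}$, which implies (3) with $\beta=\gamma$. Then $\nu\le8\gamma^2$, and the last term contributes at most 12 iterations. A constant $\beta$ weakens the hypothesis by a factor of order $1/\gamma$.

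### 4.2 Global Convergence of FCPM

By Theorem 4.2(b), no positive constant bound on $\phi$ guarantees convergence of CPM. With feedback, no bound is needed.

**Lemma 4.3.** *Every test run by FCPM is valid.*

**Theorem 4.4.** *For every $1\le k\le n$, FCPM terminates and outputs $\hat x$ with $\tan\theta(\hat x)\le\varepsilon$. If $\phi^{(1)},\dots,\phi^{(T)}$ are the discarded fractions of its iterations, then*

$$\sum_{l=1}^T\big(1-(\phi^{(l)})^2\big)\le CS,\qquad S=\frac1{\sqrt\gamma}\log\frac1{\alpha\gamma\varepsilon}+\log^3\frac1\alpha.$$

The left side equals $T\bar\omega$, which gives the following.

**Corollary 4.4.1.** *If the discarded fractions stay below any fixed constant less than one, then $T=O(S)$. In every case the number of equivalent passes over the matrix satisfies $kT/n\le CS/G$, where $G=n\bar\omega/k\ge1$.*

Thus FCPM always matches the Lanczos bound up to logarithms. Its bound improves by the factor $G$ by which greedy selection exceeds the average share $k/n$.

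Like $\phi$ in (1), the gain $G$ depends on the run. Here it is measured on vectors that include the feedback, and these may be less concentrated than the residuals of CPM. The next section gives a speedup that can be certified beforehand.

## 5 Extension to Approximately Sparse Eigenvectors

Let $\operatorname{tail}_s(v)=\|v-\operatorname{top}_sv\|_1$.

**Theorem 5.1.** *Take the inputs of Algorithm 2, and suppose that*

$$\operatorname{tail}_s(v)\le\varepsilon\sqrt s,\qquad k\ge\frac{Cs}{\alpha^2\sqrt\gamma}.$$

*The deterministic method of Appendix A.6 outputs $\hat x$ with $\tan\theta(\hat x)\le\varepsilon$ after $O\big(\gamma^{-1/2}\log\frac1{\alpha\varepsilon}\big)$ iterations. Each iteration reads at most $\min\{3k,n\}$ columns, with $O(n)$ additional work and memory.*

The tail condition does not involve the gap. It holds if $v$ is $s$-sparse, and also if $s\ge\|v\|_1^2/\varepsilon^2$.

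For sparse $v$, the dependence on the gap in [7, Theorem 1] improves from $\gamma^{-2}$ to $\gamma^{-1/2}$ in the block size, and from $\gamma^{-1}$ to $\gamma^{-1/2}$ in the iteration count. That theorem also covers indefinite matrices and keeps its iterates $k$-sparse, whereas our supports grow during the run.

## 6 Conclusion

The global convergence threshold of CPM is $2\cos\theta$, with no dependence on the eigengap. Shaped feedback removes the threshold and gives square-root dependence on the gap for every block size. We leave open the endpoint $\beta=2$, and whether the additive term in Theorem 4.4 is necessary. We have not tested the new methods numerically.

## References

1. Q. Lei, K. Zhong, I. S. Dhillon. Coordinate-wise power method. NIPS, 2016.
2. J. Wang, W. Wang, D. Garber, N. Srebro. Efficient coordinate-wise leading eigenvector computation. arXiv:1702.07834.
3. Y. Li, J. Lu, Z. Wang. Coordinate-wise descent methods for leading eigenvalue problem. arXiv:1806.05647.
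4. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS, 2014.
5. P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
6. X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. JMLR, 2013.
7. N. Hajłasz, C. Musco, J. Weare, R. J. Webber. Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620.
8. W. Kirby et al. Observation of improved accuracy over classical sparse ground-state solvers using a quantum computer. arXiv:2603.03496.
9. S. L. Chandra, D. Wang, C. Zhang. Ground state energy estimation and preparation by the truncated power method. arXiv:2610.05627.
10. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
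11. C. Jin, P. Netrapalli, M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
12. S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
13. C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. Comm. Pure Appl. Math., 2003.
14. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim., 2006.
15. V. Temlyakov. Relaxation in greedy approximation. Constr. Approx., 2008.
16. D. Needell, J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal., 2009.

## A Appendix

Write $\Pi=I-vv^T$. In each argument, choose the sign of $v$ so that its inner product with the starting vector is nonnegative.

### A.1 Proof of Lemma 4.1

Drop the index $l$, use primes for the next iterate, and put $y=x+d$. Define

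$$a=\cos\theta,\qquad \delta=\lambda_1/\rho-1>0,\qquad \ell=\log(1+\delta),\qquad q=\|d\|^2/\delta.$$

Then $E=\delta/(1+\delta)\le\ell$, $c\perp x$ and $v^Tc=a\delta$. Since $A^2\preceq\lambda_1A$, we have $\|c\|^2=\|Ax\|^2/\rho^2-1\le\delta$. Hence $0\le q\le1$.

*The Rayleigh quotient.* Let $z=Ax/\rho=y+g$. Then

$$2z^Ty-\|y\|^2=\|z\|^2-\|g\|^2=1+\|d\|^2.$$

Thus $y\ne0$. Expanding $(z^Tx'-\|y\|)^2\ge0$ gives $(z^Tx')^2\ge1+\|d\|^2$. By Cauchy–Schwarz, $(x'^TAx)^2\le\rho\rho'$. Therefore $\rho'\ge\rho(1+\|d\|^2)$, that is,

$$E'\le(1-q)E\le e^{-q}E.\tag{4}$$

*The component along $v$.* By (3),

$$v^Ty\ge a(1+\delta)(1-\xi),\qquad \xi=\frac{\beta\sqrt{q\delta}}{1+\delta}\le\frac\beta2<1.$$

Put $\bar\beta=\beta/(1-\beta/2)$, so that $\nu=2\bar\beta^2$. Since $\delta/(1+\delta)^2\le\ell$,

$$-\log(1-\xi)\le\frac{\xi}{1-\xi}\le\bar\beta\sqrt{q\ell}\le\frac\ell4+\bar\beta^2q.$$

Consequently

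$$v^Ty\ge a\exp\big(\tfrac34\ell-\bar\beta^2q\big)>0.\tag{5}$$

*The orthogonal component.* We have $c^T\Pi x=-a^2\delta$, $|g^T\Pi x|\le\beta a\sqrt{q\delta}\sin\theta$ and $\|\Pi d\|^2\le\delta$. Expanding $\|\Pi x+\Pi d\|^2$ with $d=c-g$ gives

$$\begin{aligned}
\frac{\|\Pi y\|^2}{\sin^2\theta}
&\le1+\delta-\delta\cot^2\theta+2\beta\sqrt{q\delta}\cot\theta\\
&\le1+\delta-\tfrac12\delta\cot^2\theta+2\beta^2q\\
&\le\exp\big(\ell-\tfrac12E\cot^2\theta+2\beta^2q\big).
\end{aligned}$$

Combine this with (5), $\ell\ge E$ and (2):

$$\frac{\tan\theta'}{\tan\theta}\le\exp\left(-\frac{E}{4\sin^2\theta}+\nu q\right)\le e^{-\gamma/4+\nu q}.$$

Multiplying by the $\nu$-th power of (4) proves the lemma. ∎

### A.2 Proof of Theorem 4.2

(a) An iterate with $\theta=0$ is a fixed point, so assume that none occurs. Suppose $\tan\theta^{(T)}>\varepsilon$. Then

$$\frac{\sin\theta^{(0)}}{\sin\theta^{(T)}}\le\max\left\{1,\frac{\tan\theta^{(0)}}{\tan\theta^{(T)}}\right\}\le\frac{\tan\theta^{(0)}}\varepsilon.$$

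Lemma 4.1 and (2) give

$$e^{\gamma T/4}\le\frac{\tan\theta^{(0)}}{\tan\theta^{(T)}}\left(\frac{E(x^{(0)})}{E(x^{(T)})}\right)^\nu<\left(\frac{\tan\theta^{(0)}}\varepsilon\right)^{1+2\nu}\gamma^{-\nu}.$$

This contradicts the assumption on $T$.

(b) Fix $\lambda\in(2/\beta,1)$. Let $A$ have eigenvalues $1,\lambda,0$ and orthonormal eigenvectors $v_1,v_2,v_3$. For small $a>0$, take

$$x^{(0)}=av_1+b(v_2+v_3),\qquad b=\sqrt{(1-a^2)/2},\qquad \rho=a^2+\lambda b^2.$$

Let $\xi$ be the larger root of

$$(\lambda b/\rho-\xi)(\xi-b)=a^2/\rho.$$

At $a=0$ the roots are $\sqrt2$ and $1/\sqrt2$. So $\xi$ is real for small $a$, it tends to $\sqrt2$, and $\lambda b/\rho-\xi=O(a^2)$.

Set $d=\xi v_2-x^{(0)}$ and $g=Ax^{(0)}/\rho-\xi v_2$. Then $d+g=c$, and the equation for $\xi$ says that $d\perp g$. As $a\to0$, we have $\|d\|\to1$ and $\|g\|/a\to2/\lambda<\beta$. Hence $0<\|g\|<\beta a\|d\|<\|d\|$ for small $a$.

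Express $A$ in an orthonormal basis whose first two vectors are $d/\|d\|$ and $g/\|g\|$. In this basis $\operatorname{top}_1c=d$, so (3) holds and $x^{(1)}=v_2$. All later residuals vanish, so (3) continues to hold. Finally, $\phi^{(0)}\to0$ as $a\to0$. ∎

### A.3 The Level Search

In Algorithm 2, $\lambda_-=(1-\eta)\mu$ and $\lambda_+=(1+2\eta)\mu$. The inequalities

$$\lambda_-\le\rho(\hat x)\le\lambda_1\le\lambda_+$$

hold initially, because $\rho(x^{(0)})\ge\alpha^2\lambda_1$. Every valid test preserves them. By (2), as long as all earlier tests were valid,

$$\rho(\hat x)\ge(1-\eta)\mu,\qquad \sin^2\theta(\hat x)\le3\eta/\gamma.\tag{6}$$

At termination this gives $\sin^2\theta(\hat x)\le\varepsilon^2/2$, so $\tan\theta(\hat x)\le\varepsilon$.

Each test multiplies $\lambda_+-\lambda_-$ by $2/3$ and does not decrease $\lambda_-$. Thus

$$R=\frac1\eta-1=\frac{3\lambda_-}{\lambda_+-\lambda_-}$$

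grows by a factor of at least $3/2$ per test, starting from at least $\alpha^2$. Cold tests have $R<1000/\gamma$. Warm tests have $999/\gamma\le R<6/(\gamma\varepsilon^2)$. Since $\eta^{-1/2}\le1+\sqrt R$,

$$\#\text{cold}=O\Big(\log\frac1{\alpha\gamma}\Big),\qquad \sum_{\rm cold}\eta^{-1/2}=O\Big(\gamma^{-1/2}+\log\frac1\alpha\Big),\qquad \#\text{warm}=O\Big(\log\frac1\varepsilon\Big).\tag{7}$$

If the search instead starts with $\lambda_+=3\lambda_-$, then $R$ starts at $3/2$ and the middle sum is $O(\gamma^{-1/2})$.

### A.4 Proof of Lemma 4.3

We use induction over the tests, so (6) is available. Suppose that $\lambda_1/\mu-1\in[\eta,2\eta]$ and the test returns nothing. We derive a contradiction. Write

$$\delta=\sigma(\lambda_1/\mu-1),\qquad f_0=f(y_0)\in[0,\tfrac12],$$

so that $Mv=-\delta v$.

*The filter.* Put $h=1-1/p$. For $|\zeta|=1$,

$$|1-h\zeta|^2=(1-h)^2+h|1-\zeta|^2\ge\tfrac14(1+h)^2|1-\zeta|^2.$$

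Thus $|B|\le(1-\frac1{2p})^{-p}\le2$ and $|N|\le4$ on the unit circle.

For a sequence of vectors, write $\|g\|_{[j]}^2=\sum_{t<j}\|g_t\|^2$. Extend $g$ by zero for $t\ge m$. Let $e=B*g$ be its convolution with the coefficients of $B$, with $e_{-1}=0$. By construction,

$$c_t-d_t=(N*g)_t=e_t-e_{t-1}\qquad(t<m).$$

The vectors $d_t$ and $g_t$ have disjoint supports, so the stopping rule gives $\|g_t\|\le\|d_t\|/16$. The first $j$ terms of a convolution depend only on $g_0,\dots,g_{j-1}$. Parseval's identity therefore gives, for $j\le m$,

$$\|e\|_{[j]}\le\tfrac18\|d\|_{[j]},\qquad \|c-d\|_{[j]}\le\tfrac14\|d\|_{[j]}.\tag{8}$$

*The energy.* Let $w_t=\sum_{i<t}c_i=u_t+e_{t-1}$ and $V_t=f(y_t)+\|w_t\|^2$. This is the Hamiltonian of [11], with the untruncated velocity $w_t$ in place of $u_t$. Since $y_{t+1}=x_t+d_t$ and $y_t=x_t-u_t$, expansion gives

$$V_{t+1}-V_t=-\|d_t\|^2+\|c_t-d_t\|^2+f(d_t)-f(u_t)+2c_t^Te_{t-1}.$$

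Nothing was returned, so $f(u_t)\ge0$ and $f(y_t)\ge0$ for $t\le m$. Also $f(d_t)\le\frac12\|d_t\|^2$. Summing and using (8),

$$V_j-f_0\le\left(-1+\tfrac1{16}+\tfrac12+2\cdot\tfrac54\cdot\tfrac18\right)\|d\|_{[j]}^2=-\tfrac18\|d\|_{[j]}^2.$$

Hence $\|w_j\|^2+\frac18\|d\|_{[j]}^2\le f_0$. It follows that, for $j\le m$,

$$\|w_j\|\le\sqrt{f_0},\qquad \|u_j\|\le2\sqrt{f_0},\qquad \|g\|_{[m]}\le\tfrac14.\tag{9}$$

*Cold tests.* Here $\delta\in[2/L^2,4/L^2]$. Put $r=\sqrt{\delta/(1+\delta)}$ and $\zeta=1-r$. Then $1/L\le r\le1/(2p)$. Define

$$Z_t=v^T(u_t+ry_t),\qquad \xi_t=v^T(N*g)_t.$$

The updates give $v^Tu_{t+1}=v^Tu_t+\delta v^T(y_t+u_t)-\xi_t$. Together with $1+\delta=1/(1-r^2)$, this yields

$$Z_{t+1}=Z_t/\zeta-(1+r)\xi_t.$$

Since $Z_0\ge r\alpha$,

$$r\alpha\le\zeta^mZ_m+\Big|\sum_{t<m}\zeta^t\xi_t\Big|.\tag{10}$$

We have $1-h\zeta\ge1/p$, so $0\le B(\zeta)\le(pr)^p$. Using $pr\le\frac12$ and $2p\le2^p$,

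$$B(\zeta)/\sqrt r\le\sqrt{2p}\,2^{-p}\le2^{-p/2}\le\alpha.$$

Now $\sum_{t\ge0}\zeta^{2t}\le1/r$ and $N(\zeta)=rB(\zeta)$. Cauchy–Schwarz and (9) give

$$\Big|\sum_{t\ge0}\zeta^t\xi_t\Big|=N(\zeta)\Big|\sum_{t<m}\zeta^tv^Tg_t\Big|\le\frac{r\alpha}4.$$

By Parseval, $\sum_{t\ge0}\xi_t^2\le16\|g\|_{[m]}^2\le1$, so $|\sum_{t\ge m}\zeta^t\xi_t|\le\zeta^m/\sqrt r$. Also $Z_m\le2+r(1+2m)$ by (9). Substituting these bounds in (10),

$$\tfrac34r\alpha\le e^{-rm}r^{-1/2}(4+2rm)\le4r^{-1/2}e^{-rm/2}.$$

Therefore

$$m\le\frac2r\log\frac{16}{3\alpha r^{3/2}}<3L\log\frac{4L}\alpha,$$

contrary to the choice of $m$.

*Warm tests.* Here $\delta\ge\eta/2$, and (6) gives $f_0\le\eta/2$ and $v^Tx\ge0.99$. Since

$$\lambda_2/\mu\le(1-\gamma)(1+2\eta)\le1-\gamma/2,$$

we have $M\succeq\frac\gamma4I$ on $v^\perp$. By (9), $m\le6/\sqrt\gamma$ and $\eta\le\gamma/1000$,

$$\|x_t-x\|\le2m\sqrt{f_0}<0.3\qquad(t<m).$$

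Thus $v^T\bar x\ge\frac12$. Moreover $M\bar x=-w_m/m$, so

$$f(\bar x)\le-\delta(v^T\bar x)^2+\frac4\gamma\|M\Pi\bar x\|^2\le-\frac\eta8+\frac{2\eta}{\gamma m^2}\le-\frac\eta8+\frac{2\eta}{25}<0.$$

The test would have returned $\bar x$, a contradiction. ∎

### A.5 Proof of Theorem 4.4

Correctness follows from Lemma 4.3 and Section A.3. A cold test takes $O\big((\eta^{-1/2}+\log\frac1\alpha)\log\frac1{\alpha\gamma}\big)$ steps, and a warm test takes $O(\gamma^{-1/2})$. By (7), the total number of steps is

$$O\Big(\gamma^{-1/2}\log\frac1{\alpha\gamma\varepsilon}+\log\frac1\alpha\,\log^2\frac1{\alpha\gamma}\Big)=O(S),$$

where we used $\log^2(1/\gamma)=O(\gamma^{-1/2})$.

Each step ends after at most $\lceil n/k\rceil$ iterations. Within a step, the product of the discarded fractions before the last iteration exceeds $1/17$. Since $1-\phi^2\le-2\log\phi$, the step contributes at most $1+2\log17<7$ to $\sum_l(1-(\phi^{(l)})^2)$. ∎

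### A.6 Proof of Theorem 5.1

We use Algorithm 2 with a different test, built on the accelerated scheme of [14]. Its selection rule combines free rescaling of a stored vector [15] with merging of supports [16].

**Selection.** Given $c,w\in\mathbb R^n$, define $d=\operatorname{Sel}(c,w)$ as follows. If $3k\ge n$, take $d=c$. Otherwise let $I_1$ index the $k$ largest $|w_i|$, let $I_2$ index the next $k$, and put $\tau=\min_{i\in I_2}|w_i|$. Let $\Omega$ consist of $I_1$, $I_2$ and the indices of the $k$ largest $|c_i|$. Set

$$h=w_{\Omega^c}+\frac\tau2\operatorname{sign}(w)_{I_2},\qquad \kappa=\frac{c_{\Omega^c}^Tw}{h^Tw},\qquad d=c_\Omega+\kappa h.$$

If $\tau=0$, then $h=w_{\Omega^c}=0$ and we take $\kappa=0$. The vector $d-\kappa w$ is supported on $\Omega$, so $Ad$ can be computed from $Aw$ and at most $3k$ columns.

**Lemma A.1.** *Let $k\ge s$, $g=c-d$ and $\Gamma=2c^Td-\|d\|^2$. Then $g\perp w$ and $\|d\|^2\le\frac43\Gamma$. If $w\ne0$, then*

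$$|v^Tg|\le\sqrt{\frac{7\Gamma}{3k}}\left(\sqrt{2s}\,\sin\theta(w)+\operatorname{tail}_s(v)\right).$$

*Proof.* The case $3k\ge n$ is immediate. Otherwise $g=c_{\Omega^c}-\kappa h$, and $g\perp w$ by the choice of $\kappa$. Put $W=\|w_{\Omega^c}\|^2$. Then

$$h^Tw\ge W+k\tau^2/2,\qquad \|h\|^2=W+k\tau^2/4,\qquad c_{\Omega^c}^Th=\kappa h^Tw.$$

Hence

$$\Gamma=\|c\|^2-\|g\|^2\ge\|c_\Omega\|^2+\kappa^2\big(W+\tfrac34k\tau^2\big).$$

Cauchy–Schwarz now gives

$$\|d\|^2\le\big(\|c_\Omega\|+\tfrac12|\kappa|\tau\sqrt k\big)^2+\kappa^2W\le\tfrac43\Gamma,$$

$$k\|g\|_\infty^2\le\big(\|c_\Omega\|+|\kappa|\tau\sqrt k\big)^2\le\tfrac73\Gamma.$$

Since $g$ vanishes on $I_1$, it remains to bound $\|v_{I_1^c}\|_1$. Let $J$ index the $s$ largest $|v_i|$, and let $J'\subseteq I_1$ index the $s$ largest $|w_i|$. The projection $z$ of $v$ onto the line through $w$ satisfies $\|z_{J\setminus J'}\|_1\le\|z_{J'\setminus J}\|_1$. Thus

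$$\|v_{I_1^c}\|_1-\operatorname{tail}_s(v)\le\|v_{J\setminus J'}\|_1-\|v_{J'\setminus J}\|_1\le\|(v-z)_{J\triangle J'}\|_1\le\sqrt{2s}\sin\theta(w).\qquad∎$$

**A stage.** Take $\sigma=1$. A stage receives a unit vector $x$ and a number $a\in(0,1)$. Put

$$\chi=1-a,\qquad m=\lceil\sqrt{40\chi/\eta}\rceil,\qquad \pi_t=t/4,\qquad P_t=t(t+1)/8.$$

Starting from $y_0=w_0=x$, compute for $t=1,\dots,m$

$$x_t=\frac{P_{t-1}y_{t-1}+\pi_tw_{t-1}}{P_t},\qquad c_t=-Mx_t,\qquad d_t=\operatorname{Sel}(c_t,w_{t-1}),$$

$$w_t=w_{t-1}+\pi_td_t,\qquad y_t=\frac{P_{t-1}y_{t-1}+\pi_tw_t}{P_t}.$$

If $f$ is negative at $x_t$, $y_t$ or $x_t-y_{t-1}$, return that vector.

**Lemma A.2.** *Suppose $v^Tx\ge a$, $\delta=\lambda_1/\mu-1\ge\eta$, $\chi\ge\varepsilon^2/2$ and $k\ge2100\,ms/a^2$. If the stage returns nothing, then $\|w_m\|\le1$ and $v^Tw_m\ge a(3-2a)$.*

*Proof.* Since $f(x_t)\ge0$ and $f(x_t-y_{t-1})\ge0$,

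$$2\pi_tc_t^Tw_{t-1}=-2P_tf(x_t)+2P_{t-1}x_t^TMy_{t-1}\le-P_tf(x_t)+P_{t-1}f(y_{t-1}).$$

We have $y_t=x_t+(\pi_t^2/P_t)d_t$, $\pi_t^2/P_t\le\frac12$ and $M\preceq I$. Therefore

$$P_tf(y_t)\le P_tf(x_t)-2\pi_t^2c_t^Td_t+\tfrac12\pi_t^2\|d_t\|^2.$$

Because $g_t\perp w_{t-1}$,

$$\|w_t\|^2=\|w_{t-1}\|^2+2\pi_tc_t^Tw_{t-1}+\pi_t^2\|d_t\|^2.$$

These three relations and Lemma A.1 show that $\|w_t\|^2+P_tf(y_t)$ decreases by at least $\pi_t^2\Gamma_t/3$ at step $t$. With $Q_t=\sum_{j\le t}\pi_j^2\Gamma_j$ and $f(y_t)\ge0$, we obtain

$$\|w_t\|\le\sqrt{1-Q_t/3}\le1-Q_t/6.\tag{11}$$

We now prove by induction that

$$v^Tw_t\ge a(1-\chi/2)+\delta P_ta/2.\tag{12}$$

This holds for $t=0$. Assume it for all indices below $t$, and let $1\le j\le t$. The vector $x_j$ is a convex combination of $w_0,\dots,w_{j-1}$, so $v^Tx_j\ge a/2$. By (11),

$$\sin^2\theta(w_{j-1})\le2(1-v^Tw_{j-1})\le3\chi.$$

Also $\operatorname{tail}_s(v)\le\sqrt{2s\chi}$. Lemma A.1 gives $|v^Tg_j|\le K\sqrt{\Gamma_j}$, where $K^2=35s\chi/k$ and hence $K^2m\le a^2\chi/60$. Summing the updates of $w$ and applying Cauchy–Schwarz,

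$$v^Tw_t\ge a+\delta P_ta/2-K\sqrt{mQ_t}.$$

Comparison with (11) gives

$$Q_t/6\le\chi+K\sqrt{mQ_t}\le\chi+Q_t/12+3K^2m.$$

So $Q_t\le13\chi$ and $K\sqrt{mQ_t}\le a\chi/2$, which proves (12). Finally $\delta P_m\ge5\chi$, so $v^Tw_m\ge a(1+2\chi)=a(3-2a)$. ∎

**The tests.** If $a\le\frac12$, then $a(3-2a)\ge2a$. If $\frac12<a<1$, then $a(3-2a)>1$, so under the hypotheses of Lemma A.2 the stage must return a vector.

A cold test begins with $a=\alpha$. After an unsuccessful stage with $a\le\frac12$, it restarts from $w_m/\|w_m\|$ with $a$ replaced by $\min\{2a,\frac34\}$. It returns nothing if $w_m=0$ or if a stage with $a>\frac12$ is unsuccessful. A warm test is a single stage with $a=1-3\eta/\gamma$, for which (6) gives $v^T\hat x\ge a$.

In every stage $a\ge\alpha$, $\chi\ge\varepsilon^2/2$ and $m\le201/\sqrt\gamma$. Taking $C=2100\cdot201$, Lemma A.2 shows that both tests are valid. A cold test takes $O(\eta^{-1/2}\log\frac1\alpha)$ iterations, and a warm test takes $O(\gamma^{-1/2})$.

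**The initial bracket.** Before the search, run $\lceil\log_2(1/\alpha)\rceil+1$ truncated power steps [6] from $x^{(0)}$:

$$y=\operatorname{top}_k(Ax),\qquad x'=y/\|y\|.$$

They are well defined, since $\rho(x)>0$ implies $0<\|y\|=x'^TAx\le\sqrt{\rho(x)\rho(x')}$. We also have $\|Ax-y\|_\infty\le\|y\|/\sqrt k$ and $\|v\|_1\le\frac32\sqrt s\le\alpha\sqrt k$.

If every Rayleigh quotient in this run were below $\lambda_1/3$, then inductively $v^Tx'\ge3v^Tx-\alpha\ge2v^Tx$. The final overlap would exceed one. Hence the iterate $\hat x$ with the largest Rayleigh quotient satisfies $\rho(\hat x)\ge\lambda_1/3$.

Start Algorithm 2 with this $\hat x$, $\lambda_-=\rho(\hat x)$ and $\lambda_+=3\lambda_-$. Cold tests still begin at $x^{(0)}$. By Section A.3, the output satisfies $\tan\theta\le\varepsilon$, and the total number of iterations is $O\big(\gamma^{-1/2}\log\frac1{\alpha\varepsilon}\big)$. ∎
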